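# THE IMPLICIT BIAS OF MIRROR DESCENT WITH MOMENTUM: A SHARP SPEED LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On separable data, momentum is known to preserve the max-margin bias of normalized mirror descent (NMD) and to restore it under mini-batch sampling. All potentials $\|W\|^L$ with $L>1$ define the same max-margin classifier. We ask whether momentum finds this classifier for every degree $L$. For step sizes of order $t^{-a}$, the answer changes on the line $L+a=2$. Above the line, every momentum parameter $\beta\in(0,1)$ succeeds. On the line, the worst-case limiting margin is exactly $\min\{\widehat\gamma,\log(1/\beta)/v\}$, where $\widehat\gamma$ is the maximum margin and $v$ is an explicit speed. This case includes normalized SGD with momentum and constant step size $v$. Below the line, every $\beta\in(0,1)$ fails: on any nondegenerate dataset, mini-batch NMD converges to the max-margin direction with probability zero. Even with full gradients, the classifier can sweep forever across an arc of separators, and its loss can be unbounded. Full-gradient NMD without momentum converges in all three regimes.

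## 1 INTRODUCTION

When many classifiers fit the training data, the optimizer decides which one is learned. For separable linear classification, gradient descent chooses the Euclidean max-margin direction (Soudry et al., 2018). Mirror descent with a homogeneous potential chooses the max-margin direction of the associated norm (Sun et al., 2022; 2023).

Two recent papers add momentum to this picture. Yang et al. (2026) show that it leaves the limit of full-gradient NMD unchanged. Anonymous (2026) shows that mini-batch NMD can miss the max-margin direction, and that any fixed positive momentum repairs the failure. Both assume decaying step sizes and a homogeneity degree $L\ge2$.

The restriction on $L$ looks technical, since the degree does not enter the margin problem. However, it excludes the potentials $\|W\|_p^p$ with $p$ near one, which are used to encourage sparsity. Moreover, the bounds of Anonymous (2026) contain a momentum lag term $T^{-(L-2+a)/(L-1)}$, which stops decaying on the line $L+a=2$, just outside their assumptions. We therefore ask:

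*Does the implicit bias of NMD with momentum depend on the **degree** of the potential?*
*What happens **on and beyond the line** $L+a=2$?*

The answer comes from comparing two rates. Momentum discounts an old gradient by a factor $\beta$ per step, while new gradients shrink exponentially in the unnormalized margin. If that margin grows by more than $\log(1/\beta)$ per step, old gradients are never displaced.

**Contributions.**

1. We determine the exact worst-case limiting margin for $L+a\ge2$. The guarantee holds for multiclass data, every initialization and every batch size. On the critical line, it gives max-margin convergence whenever $v\widehat\gamma\le\log(1/\beta)$, and this threshold cannot be improved.
2. For $L+a<2$, we prove that mini-batch NMD with momentum almost surely fails to converge to the max-margin direction. This holds for every nondegenerate dataset and every initialization.
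3. Throughout the region $L+a<2$, we construct full-gradient trajectories with no limiting direction. When $2L+a<3$, they misclassify training samples infinitely often and have unbounded loss.

## 2 RELATED WORK

**Mirror geometry and max-margin selection.** Sun et al. (2022; 2023) treat homogeneous potentials in binary classification without momentum, including degrees below two. Yang et al. (2026) add momentum for full gradients and $L\ge2$. They normalize either before or after averaging, and we study the second order of operations. Our multiclass stochastic setting is that of Anonymous (2026), from whom we also take the cone estimates and the dual deficit used in Appendix A.

**Step sizes and stale averages.** Margin guarantees for normalized steepest descent with momentum assume vanishing step sizes (Fan et al., 2025; Li et al., 2026; Gronich & Vardi, 2026a). The closest precedent for our negative results is Gronich & Vardi (2026b). They show that under slowly decaying schedules on homogeneous networks, the rescaled second moment of full-gradient, continuous-time Adam converges, which yields a trajectory-dependent margin problem. They credit Bai et al. (2026) with observing this mechanism on degenerate polynomials. In our setting the first moment freezes. We locate the constant at which this becomes possible, and we also analyze trajectories on which the average is repeatedly reset.

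**Proof techniques.** We use fluid limits, as in queueing theory (Dai, 1995), together with a monotone quantity inspired by the smoothed margin of Lyu & Li (2020). The nonconvergent trajectories are built by parameter exclusion, a classical method in dynamics (Jakobson, 1981).

## 3 PRELIMINARIES

**Notations.** We write $x^+=\max\{x,0\}$ and use the Frobenius inner product on $\mathbb R^{k\times d}$. The symbols $\gtrsim$ and $\asymp$ hide positive constants.

**Setup.** The data are $(x_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, with $k\ge2$. For a pair $\alpha=(i,l)$ with $l\ne y_i$, define the *atom* $A_\alpha=(e_{y_i}-e_l)x_i^\top$ and the margin $m_\alpha(W)=\langle A_\alpha,W\rangle$. Let $m(W)=\min_\alpha m_\alpha(W)$. The cross entropy loss is $\mathcal L=\frac1n\sum_i\ell_i$, where

$$\ell_i=\log\Big(1+\sum_{l\ne y_i}e^{-m_{il}}\Big),\qquad -\nabla\ell_i=\sum_{l\ne y_i}p_{il}A_{il},\qquad p_{il}=\frac{e^{-m_{il}}}{1+\sum_{l'\ne y_i}e^{-m_{il'}}}.$$

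**Mirror potential and maximum margin.**

**Definition 1.** The potential is $\psi(W)=\|W\|^L$ with $L>1$. We require that the dual norm $f=\|\cdot\|_*$ be $C^2$ away from zero and have a strictly convex unit ball.

This covers the potentials of Anonymous (2026), by their Proposition B.1. It also covers unsmoothed entrywise $\ell_p$ and Schatten-$p$ norms with $1<p\le2$.

Let $\gamma(W)=m(W)/\|W\|$ and $\widehat\gamma=\max_{W\ne0}\gamma(W)$. For separable data, the maximizer $\widehat W$ of unit norm is unique. So is the matrix $\widehat U$ with $f(\widehat U)=\langle\widehat U,\widehat W\rangle=1$. By the minimax theorem, $\widehat U$ is a nonnegative combination of atoms. Put $C_A=\max_\alpha f(A_\alpha)$ and $\kappa=\widehat\gamma/C_A\le1$.

**Mirror descent.** Let $\widehat g_t$ be the average of $\nabla\ell_i(W_t)$ over the batch at time $t$, and let $\Theta_t=\nabla\psi(W_t)$. With $M_{-1}=0$, NMD with momentum $\beta\in[0,1)$ is

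$$M_t=\beta M_{t-1}+(1-\beta)\widehat g_t,\qquad D_t=-M_t/f(M_t),\qquad \Theta_{t+1}=\Theta_t+\eta_tD_t.\tag{1}$$

We write $r_t=\|W_t\|$ and $V_t=W_t/r_t$.

**Assumptions.**

**Assumption 1.** *The data are separable, that is, $\widehat\gamma>0$.*

**Assumption 2.** *The step size is $\eta_t=\eta_0\max\{1,t\}^{-a}$, with $\eta_0>0$ and $0\le a<1$.*

**Assumption 3.** *Batches have a fixed size $s$. They are formed by (a) full gradients, (b) independent sampling with replacement from a fixed distribution of full support, or (c) independent uniform reshuffling with $n/s\ge2$ batches per epoch.*

The last assumption is needed only in Theorem 2.

**Assumption 4.** *(i) $\widehat U$ is not a nonnegative combination of the atoms of a single sample. (ii) If $k\ge3$, some three samples have distinct labels and pairwise nonparallel inputs.*

For $k\ge3$ and the entrywise or Schatten norms, (ii) implies (i). Indeed, if $\widehat U$ has rank one then so does $\widehat W$, and a matrix of rank one separates at most two classes.

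**Speed and forgetting rate.** Let $q=1/(L-1)$, $S_t=\sum_{j<t}\eta_j$ and $R_t=(S_t/L)^q$. Thus $R_t$ is the norm reached from zero when all steps point the same way. Define

$$\lambda=\log(1/\beta),\qquad v=\lim_{t\to\infty}\frac{R_t}{t}=\begin{cases}0,&L+a>2,\\ \big(\frac{\eta_0}{L(L-1)}\big)^{q},&L+a=2,\\ \infty,&L+a<2,\end{cases}$$

with the conventions $\lambda/0=\infty$ and $\lambda/\infty=0$.

## 4 MAIN RESULTS

### 4.1 The Exact Margin Guarantee

We begin with a baseline, which shows that the degree is harmless without momentum. The proofs for this subsection are in Appendix B.

**Proposition 1.** *Under Assumptions 1 and 2, full-gradient NMD with $\beta=0$ satisfies $V_t\to\widehat W$ for every $L>1$ and every $W_0$.*

**Theorem 1.** *Suppose that Assumptions 1 to 3 hold and $L+a\ge2$. For every $\beta\in(0,1)$ and every $W_0$, almost surely,*

$$\liminf_{t\to\infty}\gamma(W_t)\ \ge\ \min\Big\{\widehat\gamma,\ \frac{\log(1/\beta)}{v}\Big\},\qquad \mathcal L(W_t)\to0.\tag{2}$$

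*In particular, $V_t\to\widehat W$ whenever $v\widehat\gamma\le\log(1/\beta)$.*

The next result shows that (2) is the exact worst case over datasets with a given maximum margin.

**Proposition 2.** *Take the Frobenius norm, and fix $k\ge2$, $L>1$, $\beta\in(0,1)$ and step sizes as in Assumption 2. For every $\gamma_0>\lambda/v$ and $\epsilon>0$, there is a dataset containing all classes, with $\widehat\gamma=\gamma_0$, on which full-gradient NMD from $W_0=0$ converges in direction and*

$$\lim_{t\to\infty}\gamma(W_t)\le\lambda/v+\epsilon.$$

**The SGD case.** For $\psi(W)=\|W\|_{\mathrm F}^2$ and $a=0$, update (1) reads $W_{t+1}=W_t-vM_t/\|M_t\|_{\mathrm F}$. Hence normalized SGD with momentum needs no step-size decay. Exact max-margin convergence is guaranteed, over all batch sizes and all datasets of margin $\widehat\gamma$, if and only if $\beta\le e^{-v\widehat\gamma}$.

**Comparison with earlier guarantees.** For $L\ge2$ and $a>0$, convergence was proved, with rates, by Anonymous (2026). The main content of Theorem 1 is the critical line. Earlier proofs compare the momentum with gradients at the current iterate, which requires the primal steps to vanish. Bounding the change in each margin per step would require $vC_A\le\lambda$. The true threshold is more permissive by the factor $C_A/\widehat\gamma$, which can be arbitrarily large.

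### 4.2 Implicit Bias beyond the Speed Limit

Proposition 2 uses a constructed dataset. At higher speed, mini-batch NMD fails on every nondegenerate one. The proofs for this subsection are in Appendix C.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold, with sampling scheme (b) or (c). Let $\beta\in(0,1)$ and $\kappa^qv\widehat\gamma>\lambda$, which is automatic if $L+a<2$. Then, for every $W_0$,*

$$\mathbb P\big(V_t\to\widehat W\big)=0.$$

*If $L+a<2$, then almost surely either $V_t$ converges to a direction other than $\widehat W$, or $\liminf_t\gamma(W_t)\le0$.*

For example, take $\psi(W)=\|W\|_p^p$ with $1<p\le2$ and $a=1/2$. If $p>3/2$, every positive momentum recovers the $\ell_p$ max-margin classifier from mini-batches. If $p<3/2$, none does on nondegenerate data.

Finally, there need not be any limiting direction.

**Theorem 3.** *Take the Frobenius norm, $k\ge2$ and $L+a<2$, with $0\le a<1$. There are a separable dataset of $2k$ samples and a two-dimensional subspace $E\ni\widehat W$ with the following property. For every $\beta\in(0,1)$ and $\eta_0>0$, and for all $W_0$ in a subset of $E$ of positive Lebesgue measure, the limit points of $V_t$ under full-gradient NMD form the entire arc*

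$$\{V\in E:\ \|V\|_{\mathrm F}=1,\ m(V)\ge0\}.$$

*In particular, $\liminf_t\gamma(W_t)=0$ and $\limsup_t\gamma(W_t)=\widehat\gamma$. If $2L+a<3$, then also $\limsup_t\mathcal L(W_t)=\infty$.*

**Effect of momentum.** For $k=2$, these dynamics are logistic regression on two points in the plane. The iterate follows an old gradient of one point until the other is almost misclassified. A single new gradient then overwhelms the average, and the two points exchange roles. By Proposition 1, the same runs converge to $\widehat W$ when $\beta=0$.

## 5 CONCLUSION

The degree of the potential sets the speed of the iterates, and momentum imposes a limit on that speed. Up to $v\widehat\gamma=\log(1/\beta)$, NMD finds the max-margin classifier at every batch size. Beyond it, the guaranteed margin is exactly $\log(1/\beta)/v$ when $v$ is finite, and for $L+a<2$ the iterates may select no classifier at all. We do not obtain convergence rates on the critical line. We also leave open which individual datasets retain the max-margin bias when $\kappa^qv\widehat\gamma\le\lambda<v\widehat\gamma$.

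# APPENDIX

## A TECHNICAL FOUNDATIONS

### A.1 Loss and Mirror Geometry

The inverse mirror map is $\nabla\psi^*(\Theta)=(f(\Theta)/L)^q\nabla f(\Theta)$. It is homogeneous of degree $q$ and $C^1$ away from zero. Thus $V_t=\nabla f(\Theta_t)$, and $\nabla f(\Theta)=\widehat W$ exactly when $\Theta$ is a positive multiple of $\widehat U$. The softmax formula gives

$$p_\alpha\le e^{-m_\alpha^+},\qquad \sum_{l'\ne y_i}p_{il'}\ge\tfrac12e^{-m_{il}^+}\quad(l\ne y_i).\tag{A.1}$$

Let $\chi_{\alpha,t}\in\{0\}\cup[1/s,1]$ be the fraction of batch $t$ occupied by the sample of $\alpha$. Unrolling (1) gives

$$-M_t=(1-\beta)\sum_\alpha H_{\alpha,t}A_\alpha,\qquad H_{\alpha,t}=\sum_{j\le t}\beta^{t-j}\chi_{\alpha,j}\,p_\alpha(W_j).$$

Hence $M_t\neq0$, and $D_t=\sum_\alpha\mu_{\alpha,t}A_\alpha$ with $\mu_{\alpha,t}$ proportional to $H_{\alpha,t}$. Write $|\mu_t|=\sum_\alpha\mu_{\alpha,t}$.

**Lemma A.1.** *We have $1/C_A\le|\mu_t|\le1/\widehat\gamma$ and $\kappa^q-o(1)\le r_t/R_t\le1+o(1)$. Moreover, $\|W_{t+1}-W_t\|=O(R_t/t)$ and $\|V_{t+1}-V_t\|=O(1/t)$.*

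*Proof.* The first claim follows from $\widehat\gamma|\mu_t|\le\langle D_t,\widehat W\rangle\le f(D_t)=1\le C_A|\mu_t|$. In particular, $\langle D_t,\widehat W\rangle\ge\kappa$. Summing gives $\kappa S_t-O(1)\le f(\Theta_t)\le S_t+O(1)$, which bounds $r_t$. On the segment from $\Theta_t$ to $\Theta_{t+1}$, homogeneity gives $\nabla^2\psi^*=O(S_t^{q-1})$ and $\nabla^2f=O(1/S_t)$. Since $\eta_t/S_t=O(1/t)$, the step bounds follow. □

**Lemma A.2.** *Suppose that, for some $C$, all $\alpha$ and all large $t$, we have $\mu_{\alpha,t}\le t^C\exp(\widehat\gamma r_t-m_\alpha(W_t))$. Then $V_t\to\widehat W$.*

*Proof.* Atoms with $m_\alpha(W_t)>\widehat\gamma r_t+(C+1)\log t$ have weight at most $1/t$. Since $r_t$ grows polynomially,

$$\langle D_t,V_t-\widehat W\rangle\le O(\log t/r_t+1/t)=o(1).$$

Let $\mathcal E_t=f(\Theta_t)-\langle\Theta_t,\widehat W\rangle\ge0$. Convexity of $f$ and Lemma A.1 give $\mathcal E_{t+1}-\mathcal E_t\le\eta_t\langle D_t,V_{t+1}-\widehat W\rangle\le o(\eta_t)$. Therefore $\mathcal E_t=o(f(\Theta_t))$. It follows that $\Theta_t/f(\Theta_t)\to\widehat U$, and so $V_t\to\widehat W$. □

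### A.2 Planar Datasets

Take the Frobenius norm and a finite separable list $Z$ of vectors in $\mathbb R^2$. For each $z\in Z$ and $l\in[k]$, include the sample $(\sqrt{k-1}\,e_l\otimes z,\ l)$. The map

$$J(w)=\frac1{\sqrt{k-1}}\sum_{l}\big(e_l-\tfrac1k\mathbf 1\big)(e_l\otimes w)^\top$$

is a linear isometry onto a plane $E$. Every atom arising from $z$ has margin $\langle w,z\rangle$ at $J(w)$, and the average of these atoms is $J(z)$. Orthogonal projection onto $E$ therefore cannot decrease $m$. Hence $\widehat W\in E$, and $\widehat\gamma$ is the planar maximum margin of $Z$.

Full-gradient NMD preserves $E$. Identifying $E$ with $\mathbb R^2$, we have $w_t=L^{-q}|\Theta_t|^{q-1}\Theta_t$, and $D_t$ is the unit vector along

$$\sum_{z\in Z}z\sum_{j\le t}\beta^{t-j}\pi(\langle w_j,z\rangle),\qquad \pi(x)=\frac{k-1}{e^x+k-1}.\tag{A.2}$$

We will use $\frac12e^{-x^+}\le\pi(x)\le ke^{-x^+}$ and $|(\log\pi)'|\le1$.

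## B PROOFS OF THE MARGIN GUARANTEES

### B.1 Proof of Proposition 1

Here $\mu_{\alpha,t}=|\mu_t|\,p_\alpha(W_t)/\sum_{\alpha'}p_{\alpha'}(W_t)$. By (A.1) and $m(W_t)^+\le\widehat\gamma r_t$, this is at most $(2/\widehat\gamma)\exp(\widehat\gamma r_t-m_\alpha(W_t))$. Lemma A.2 applies. □

### B.2 Proof of Theorem 1

Define the *remembered margins*

$$b_{\alpha,t}=\min_{0\le j\le t}\{m_\alpha(W_j)^++\lambda(t-j)\},\qquad b_t=\min_\alpha b_{\alpha,t}\in[0,\widehat\gamma r_t].\tag{B.1}$$

**Lemma B.1.** *If $v<\infty$, then almost surely there is $C$ such that $\mu_{\alpha,t}\le t^Ce^{b_t-b_{\alpha,t}}$ for all $\alpha$ and all large $t$.*

*Proof.* Almost surely, there are $K$ and $j_0$ such that every sample occurs during $[j-K\log j,\,j]$ for each $j\ge j_0$. This is deterministic in schemes (a) and (c). In scheme (b), it follows from the Borel–Cantelli lemma when $K$ is large.

By (A.1), $H_{\alpha,t}\le(t+1)e^{-b_{\alpha,t}}$. It remains to show that $\sum_\alpha H_{\alpha,t}\ge t^{-O(1)}e^{-b_t}$. Let $(\alpha,j)$ attain $b_t$.

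If $j\ge j_0$, the sample of $\alpha$ occurs at a time $j'\in[j-K\log j,\,j]$. Primal steps are bounded by Lemma A.1, so $m_\alpha(W_{j'})\le m_\alpha(W_j)+O(\log t)$. By (A.1), this occurrence contributes at least $t^{-O(1)}e^{-b_t}$.

If $j<j_0$, then $e^{-b_t}\le\beta^{t-j_0}$, and the first batch contributes a positive constant times $\beta^t$. □

Fix a trajectory on which Lemma B.1 holds. It suffices to prove the margin bound. The loss limit then follows from $r_t\to\infty$, and the directional limit follows from uniqueness of $\widehat W$.

If $v=0$, the primal steps tend to zero, so $m_\alpha(W_t)\le m_\alpha(W_j)+\lambda(t-j)+O(1)$ uniformly in $j\le t$. Thus $m_\alpha(W_t)\le b_{\alpha,t}+O(1)$, and Lemmas B.1 and A.2 give $V_t\to\widehat W$.

From now on let $0<v<\infty$, so that $q=1/(1-a)\ge1$.

**The rescaled trajectory.** Take $T\to\infty$ along a sequence attaining $\liminf_t\gamma(W_t)$. For $\tau\in[0,1]$, set

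$$Y^T_\alpha(\tau)=S_T^{-1}\sum_{t<\lfloor T\tau\rfloor}\eta_t\mu_{\alpha,t},\qquad S(\tau)=\tau^{1-a}.$$

The increments of $Y_\alpha^T$ are at most $1/\widehat\gamma$ times those of $S_{\lfloor T\tau\rfloor}/S_T$, which converges uniformly to $S$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to continuous functions $Y_\alpha$ that are locally Lipschitz on $(0,1]$.

Write $Y_\alpha'=S'\mu_\alpha$ and $D=\sum_\alpha\mu_\alpha A_\alpha$. The constraints $\mu\ge0$, $|\mu|\ge1/C_A$ and $f(D)\le1$ are closed and convex, so they pass to the limit almost everywhere. Let $X=\sum_\alpha Y_\alpha A_\alpha$. Then $X'=S'D$ and $\kappa S\le f(X)\le S$. Moreover, uniformly in $\tau$,

$$W_{\lfloor T\tau\rfloor}/T\to W(\tau)=r(\tau)V(\tau),\qquad r=vf(X)^q,\quad V=\nabla f(X),$$

where $W(0)=0$. Since $q\ge1$ and $S^q=\tau$,

$$r\le v\tau,\qquad r'=vq\,f(X)^{q-1}S'\langle V,D\rangle\le v.\tag{B.2}$$

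Likewise, $b_{\alpha,\lfloor T\tau\rfloor}/T$ converges uniformly to

$$b_\alpha(\tau)=\min_{0\le u\le\tau}\{m_\alpha(W(u))^++\lambda(\tau-u)\}.$$

The function $b=\min_\alpha b_\alpha$ is Lipschitz and satisfies $0\le b\le m(W)^+$. Also, $b(\tau)-\lambda\tau$ is nonincreasing. We study the normalized remembered margin

$$z=b/r\in[0,\widehat\gamma].$$

Discard the null set of times at which any of these derivatives or constraints fails. Call a remaining time *free* if $b'=\lambda$, and a *contact* time if $b'<\lambda$.

**Contact times.** We claim that at a contact time $\tau$,

$$\mu_\alpha(\tau)>0\quad\Longrightarrow\quad m_\alpha(W(\tau))\le b(\tau).\tag{B.3}$$

The nonincreasing function $b(u)-\lambda u$ has negative derivative at $\tau$. Hence, for every $u<\tau$,

$$m_\alpha(W(u))^++\lambda(\tau-u)\ge b(u)+\lambda(\tau-u)>b(\tau).$$

If also $m_\alpha(W(\tau))>b(\tau)$, then $b_\alpha(\tau)>b(\tau)$, and this gap persists near $\tau$. By Lemma B.1, $\mu_{\alpha,t}$ is exponentially small in $T$ when $t/T$ is near $\tau$. Thus $Y_\alpha$ is locally constant, which proves (B.3). Consequently,

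$$\langle D,V-\widehat W\rangle\le|\mu|(z-\widehat\gamma)\le-(\widehat\gamma-z)/C_A.\tag{B.4}$$

We next show that $z'(\tau)\ge0$. If $b(\tau)=0$, then $z$ has a minimum at $\tau$, so $z'(\tau)=0$. If $b(\tau)>0$, then $\langle A_\alpha,V\rangle\ge z$ near $\tau$ for every $\alpha$. By (B.3), equality holds at $\tau$ whenever $\mu_\alpha(\tau)>0$. For these atoms, $\langle A_\alpha,V'\rangle=z'$. Summing with weights $\mu_\alpha$ and using convexity of $f$, we get

$$|\mu|\,z'=\langle D,V'\rangle=S'\langle D,\nabla^2f(X)D\rangle\ge0.$$

**Free times.** At a free time, (B.2) gives

$$z'=(\lambda-zr')/r\ge(\lambda-vz)/r.\tag{B.5}$$

Together, the two cases show that $\min\{z,\lambda/v\}$ is nondecreasing.

**A bounded Lyapunov function.** Suppose that $z_*:=z(1)<\min\{\widehat\gamma,\lambda/v\}$. Then $z\le z_*$ on $(0,1]$. The function $\mathcal E=(f(X)-\langle X,\widehat W\rangle)/S$ takes values in $[0,1]$ and satisfies

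$$\mathcal E'=\frac{1-a}{\tau}\big(\langle D,V-\widehat W\rangle-\mathcal E\big).$$

Let $K_*=2v/(\lambda-vz_*)$. At free times, $\mathcal E'\le1/\tau$, while (B.2) and (B.5) give $K_*z'\ge2/\tau$. At contact times, $z'\ge0$ and (B.4) applies. Therefore, almost everywhere,

$$(K_*z-\mathcal E)'\ge\frac1\tau\min\Big\{1,\ \frac{(1-a)(\widehat\gamma-z_*)}{C_A}\Big\}.$$

The right side is not integrable at zero, whereas $K_*z-\mathcal E$ is bounded and locally Lipschitz. This is a contradiction.

Hence $z(1)\ge\min\{\widehat\gamma,\lambda/v\}>0$. In particular $m(W(1))\ge b(1)$, and so $\liminf_t\gamma(W_t)=\gamma(W(1))\ge z(1)$. □

### B.3 Proof of Proposition 2

Choose $g\in(\lambda/v,\gamma_0)$ with $g\le\lambda/v+\epsilon/2$. The ratio $\cos\phi/\cos(\phi/2)$ takes every value in $(0,1)$ for $\phi\in(0,\pi/2)$. We can therefore choose $z_1,z_2\in\mathbb R^2$ of common length $\rho$ and angle $\phi$, with $\rho\cos\phi=g$ and $\rho\cos(\phi/2)=\gamma_0$. Apply Section A.2 to $N$ copies of $z_1$ and one copy of $z_2$. Then $\widehat\gamma=\gamma_0$.

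Fix $\delta\in(0,\phi)$ with $\rho\delta\le\epsilon/2$ and $gv\cos^q\delta>\lambda$. Then

$$\Gamma=k\sum_{j\ge0}\beta^{-j}\exp(-gR_j\cos^q\delta)<\infty.$$

Choose $N$ so that $\frac N2z_1+\Gamma z_2$ is within angle $\delta$ of $z_1$.

All iterates lie in the cone of $z_1$ and $z_2$, so both margins are at least $g|w_t|$. Multiply (A.2) by $\beta^{-t}$. The two coefficients are then nondecreasing in $t$, and that of $z_1$ is at least $N/2$.

Suppose that $D_j$ is within angle $\delta$ of $z_1$ for all $j<t$. Then $|w_j|\ge R_j\cos^q\delta$ for $j\le t$, so the coefficients of $z_1$ and $z_2$ are at most $N\Gamma$ and $\Gamma$. Hence $D_t$ is also within angle $\delta$ of $z_1$. By induction this holds for all $t$, and both coefficients converge. Thus $D_t$ and $V_t$ converge to the same direction, whose margin is at most $\rho\cos(\phi-\delta)\le g+\rho\delta$. □

## C PROOFS OF THE RESULTS BEYOND THE SPEED LIMIT

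### C.1 Proof of Theorem 2

Convergence to $\widehat W$ will force a convergent random series to lie exactly on the line $\mathbb R\widehat U$. We show that changing one late batch or epoch moves it off that line. Let $P$ be the orthogonal projection with kernel $\mathbb R\widehat U$.

**Lemma C.1.** *Under Assumptions 1 and 4, there is $c_0>0$ such that, for every probability vector $(\zeta_\alpha)$, the matrices $G_i=\sum_l\zeta_{il}A_{il}$ satisfy $\max_{i,i'}\|P(G_i-G_{i'})\|_{\mathrm F}\ge2c_0$.*

*Proof.* By compactness, it suffices to rule out that all $PG_i$ are equal. Some $G_i$ has $\langle G_i,\widehat W\rangle>0$, so Assumption 4(i) shows that the common value would be nonzero. In particular, every $G_i$ would be nonzero.

If $k=2$, each sample has one atom. Then every $PA_\alpha$ is a positive multiple of $PG_1$. Since $\widehat U$ is a nonzero nonnegative combination of atoms, this contradicts $P\widehat U=0$.

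If $k\ge3$, number the samples in Assumption 4(ii) as $1,2,3$. Write $G_i=u_ix_i^\top$, where the only positive coordinate of $u_i$ is $y_i$. The three matrices lie on an affine line, so $\sum_{i\le3}c_iG_i=0$ with, say, $c_1\ne0$. Multiplying by a vector orthogonal to $x_3$ but not to $x_1$ shows that $u_2$ is parallel to $u_1$. In the same way, $u_3$ is parallel to $u_1$. Two of the three vectors are then positive multiples of each other, although their labels differ. This is a contradiction. □

**The average freezes.** Put $h_{\alpha,t}=\beta^{-t}p_\alpha(W_t)$, $h_t=\sum_\alpha h_{\alpha,t}$, and

$$N_t=\sum_{j\le t}\sum_\alpha\chi_{\alpha,j}h_{\alpha,j}A_\alpha,\qquad\text{so that}\quad D_t=N_t/f(N_t).$$

Fix $\delta>0$ with $\kappa^qv\widehat\gamma>\lambda+2\delta$. If $V_t\to\widehat W$, Lemma A.1 gives $m(W_t)\ge(\lambda+2\delta)t$ eventually. Then $N_t=N_\infty+O(e^{-2\delta t})$ with $\langle N_\infty,\widehat W\rangle>0$. Consequently, $\Theta_t/S_t\to N_\infty/f(N_\infty)$ and $V_t\to\nabla f(N_\infty)$.

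When $v=\infty$, the same reasoning shows that $V_t$ converges whenever $\liminf_t\gamma(W_t)>0$. Thus the second assertion of the theorem follows from the first.

On the event $V_t\to\widehat W$, we conclude that $PN_\infty=0$. This event is therefore the union over $T$ of

$$\Omega_T=\{f(D_t-\widehat U)\le e^{-\delta t}\ \text{for all }t\ge T\}.$$

Fix $T$. We prove that $\mathbb P(\Omega_T)=0$. All estimates below are uniform over batch sequences in $\Omega_T$.

**The late gradients.** On $\Omega_T$ we have $\Theta_t=S_t\widehat U+O(1)$. Euler's identity $\nabla^2\psi^*(\widehat U)\widehat U=qL^{-q}\widehat W$ gives

$$W_{t+1}-W_t=\frac{q\eta_tR_t}{S_t}\big(\widehat W+o(1)\big),\qquad \frac{q\eta_tR_t}{S_t}\to v.$$

All margins diverge, so $p_\alpha(W_t)=(1+o(1))e^{-m_\alpha(W_t)}$. It follows that

$$h_{\alpha,t+1}/h_{\alpha,t}\to e^{\lambda-vm_\alpha(\widehat W)}\le\varrho:=e^{\lambda-v\widehat\gamma}\in[0,1).$$

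Atoms with $m_\alpha(\widehat W)>\widehat\gamma$ have $h_{\alpha,t}=o(h_t)$. Therefore, for each fixed $j\ge1$,

$$h_{\alpha,t+j}=\varrho^jh_{\alpha,t}+o(h_t),\qquad\sum_{u\ge t}h_u=O(h_t),\qquad\sum_{u>2t}h_u=o(h_t).\tag{C.1}$$

Suppose that two sequences $\omega,\omega'\in\Omega_T$ agree before time $t\ge T$. Their dual iterates differ by $O(e^{-\delta t})$ at all later times. Their primal iterates thus differ by $o(1)$ on $[t,2t]$, where consequently $h'_{\alpha,u}=(1+o(1))h_{\alpha,u}$. By (C.1),

$$N_\infty-N_\infty'=\sum_{u\ge t}\sum_\alpha(\chi_{\alpha,u}-\chi'_{\alpha,u})h_{\alpha,u}A_\alpha+o(h_t).\tag{C.2}$$

**Changing one block.** A *block* is a batch in scheme (b) and an epoch in scheme (c). Let $\omega\in\Omega_T$, consider a block starting at time $t$, and apply Lemma C.1 with $\zeta_\alpha=h_{\alpha,t}/h_t$.

In scheme (b), let $i$ be the first index of the batch. Some $i'$ has $\|P(G_i-G_{i'})\|_{\mathrm F}\ge c_0$. Form $\omega'$ by replacing this occurrence of $i$ with $i'$.

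In scheme (c), the triangle inequality gives such a pair with $i$ in the first batch of the epoch and $i'$ in a batch $j\ge1$ steps later. Form $\omega'$ by swapping them.

If $\omega'\in\Omega_T$, then (C.1) and (C.2) give

$$N_\infty-N'_\infty=\frac{c_1h_t}{s}(G_i-G_{i'})+o(h_t),$$

where $c_1=1$ in scheme (b) and $c_1=1-\varrho^j\ge1-\varrho$ in scheme (c). For large $t$, this contradicts $PN_\infty=PN_\infty'=0$. Hence every sufficiently late block of every $\omega\in\Omega_T$ can be changed so as to leave $\Omega_T$.

The blocks are independent, and each possible value has probability at least some $p_0>0$. Let $\omega^{(j)}$ be obtained by independently resampling block $j$. For large $j$, we have shown that

$$\mathbb P(\omega\in\Omega_T,\ \omega^{(j)}\notin\Omega_T)\ge p_0\,\mathbb P(\Omega_T).$$

If an event $F$ depends on finitely many blocks, the left side is at most $2\mathbb P(\Omega_T\triangle F)$ for large $j$. Such events approximate $\Omega_T$ arbitrarily well, so $\mathbb P(\Omega_T)=0$. □

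### C.2 Proof of Theorem 3

**Data and scales.** Let $\theta=q(1-a)$. Then $\theta>1$ and $q>1$, and $\theta>2$ exactly when $2L+a<3$. Fix $\epsilon\in(0,\theta-1)$, taking $\epsilon>1$ if $\theta>2$. Put $\epsilon'=\min\{\epsilon,1\}/2$ and $\delta=\min\{\theta-1,1-a\}$. Choose $c\in(0,1/4)$ with $c^{\theta-1-\epsilon}<1/2$.

Apply Section A.2 to unit vectors $z_1,z_2$ with $\langle z_1,z_2\rangle=-c$. In the coordinates $u_i(\Theta)=\langle z_i,\Theta\rangle$, the two margins are

$$m_i(\Theta)=L^{-q}|\Theta|^{q-1}u_i,\qquad |\Theta|^2=\frac{u_1^2+u_2^2+2cu_1u_2}{1-c^2}.$$

Let $H_{i,t}$ be the coefficient of $z_i$ in (A.2), and define $b_{i,t}$ as in (B.1). Then

$$\tfrac12e^{-b_{i,t}}\le H_{i,t}\le k(t+1)e^{-b_{i,t}}.\tag{C.3}$$

Initialize at $(u_1,u_2)=(\xi,\sigma+\xi)$, where $\xi\in[-\eta_0/2,0]$ and $\sigma$ is large. For $\nu\ge0$, let $\sigma_\nu=\sigma c^{-\nu}$ and $T_\nu=\sigma_\nu^{1/(1-a)}$, so that $\sigma_\nu^q=T_\nu^\theta$. Constants below do not depend on $\sigma$, $\nu$ or $\xi$. The notation $o(1)$ refers to $\sigma\to\infty$, uniformly in $\nu$ and $\xi$.

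**Induction hypothesis.** At stage $\nu$, let $(i,i')=(1,2)$ if $\nu$ is even and $(2,1)$ otherwise. We retain $Q_\nu$ disjoint intervals of values of $\xi$. Each carries a time $t_\nu$ such that, throughout the interval:

- **(H1)** $u_{i'}(\Theta_{t_\nu})=(1+o(1))\sigma_\nu$, $\ u_i(\Theta_{t_\nu})\ge-\eta_{t_\nu}/2$, and $S_{t_\nu}\le2\sigma_\nu$.
- **(H2)** $B_\nu:=m_i(\Theta_{t_\nu})^+=b_{i,t_\nu}\le\lambda t_\nu$, and $b_{i',t_\nu}\ge B_\nu+T_\nu^{\epsilon'}$.
- **(H3)** $\partial_\xi(u_1,u_2)(\Theta_t)=(1,1)+o(1)$ for all $t\le t_\nu$.

These hold for $\nu=0$, with $t_0=0$ and $Q_0=1$. Stage $\nu$ will add $O(T_\nu^{-\delta})$ to the two $o(1)$ errors. Since $\sum_\nu T_\nu^{-\delta}=o(1)$, the errors remain uniform. Note that (H1) and (H2) imply

$$u_i(\Theta_{t_\nu})=O(\sigma_\nu T_\nu^{-\delta}).\tag{C.4}$$

**A straight flight.** Fix a retained interval $I$. For $t\ge t_\nu$, define

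$$\bar\Theta_t=\Theta_{t_\nu}+(S_t-S_{t_\nu})z_i,\qquad F(t,\xi)=m_{i'}(\bar\Theta_t)-B_\nu-\lambda(t-t_\nu).$$

Each step of this flight raises $u_i$ by $\eta_t$ and lowers $u_{i'}$ by $c\eta_t$. For a small constant $\zeta>0$, fixed before $\sigma$, consider the window

$$\mathcal T=\{t:\ |S_t-S_{t_\nu}-\sigma_{\nu+1}|\le\zeta\sigma_\nu\}.$$

Up to the first time of $\mathcal T$ we have $F\gtrsim T_\nu^\theta$, and at its last time $F<0$. Within $\mathcal T$,

$$t\asymp t-t_\nu\asymp T_\nu,\qquad u_{i'}(\bar\Theta_t)=O(\zeta\sigma_\nu),\qquad |\bar\Theta_t|/|\Theta_{t_\nu}|=1/c+O(\zeta).$$

The differential of the margin there is $dm_{i'}=L^{-q}|\bar\Theta_t|^{q-1}\big(du_{i'}+O(\zeta)|d\Theta|\big)$. By (H3) and (C.4), $B_\nu$ is Lipschitz in $\xi$ with constant $(1+o(1))L^{-q}|\Theta_{t_\nu}|^{q-1}$. Since $c^{1-q}>1$, taking $\zeta$ small gives, on $\mathcal T\times I$,

$$F(t,\xi)-F(t+1,\xi)\asymp T_\nu^{\theta-1},\qquad\partial_\xi F(t,\xi)\asymp T_\nu^{\theta-1+a},\tag{C.5}$$

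where the derivative bound holds for almost every $\xi$.

**Excluding near ties.** Let $t_{\nu+1}(\xi)$ be the first time at which $F\le0$. Retain $\xi$ only if

$$F(t_{\nu+1}-1,\xi)\ge T_\nu^\epsilon,\qquad F(t_{\nu+1},\xi)\le-T_\nu^\epsilon.\tag{C.6}$$

By (C.5), $t_{\nu+1}$ takes at most $2+O(|I|T_\nu^a)$ values on $I$. For each value, the retained parameters form an interval, and the excluded ones have measure $O(T_\nu^{\epsilon-\theta+1-a})$. Thus $Q_{\nu+1}\le2Q_\nu+O(T_\nu^a)$, which gives $Q_{\nu+1}=O(2^\nu T_\nu^a)$. By the choice of $c$, the measure excluded over all stages is

$$O\Big(\sum_\nu2^\nu T_\nu^{-(\theta-1-\epsilon)}\Big)=o(1).\tag{C.7}$$

**The iterates follow the flight.** For a retained $\xi$, we have $F(t,\xi)\ge T_\nu^\epsilon$ for all $t_\nu\le t<t_{\nu+1}$. We show by induction on $t\in[t_\nu,t_{\nu+1}]$ that

$$|\Theta_t-\bar\Theta_t|+|\partial_\xi\Theta_t-\partial_\xi\Theta_{t_\nu}|\le\exp(-T_\nu^{\epsilon'}/2).\tag{C.8}$$

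Suppose that this holds through a time $t<t_{\nu+1}$. Then the margins of the two paths have differed by at most one so far. By (H2) and the lower bound on $F$,

$$b_{i,t}\le B_\nu+\lambda(t-t_\nu)\le b_{i',t}-T_\nu^{\epsilon'}.\tag{C.9}$$

By (C.3), the ratio $x=H_{i',t}/H_{i,t}$ is $O(T_\nu\exp(-T_\nu^{\epsilon'}))$. Since $|(\log\pi)'|\le1$,

$$|\partial_\xi\log x|\le2\max_{l\in\{1,2\},\,j\le t}|\partial_\xi m_l(\Theta_j)|=O(\sigma_\nu^{q-1}).$$

The vector $D_t$ is the normalization of $z_i+xz_{i'}$, so $|D_t-z_i|+|\partial_\xi D_t|=O(x\sigma_\nu^{q-1})$. Summing over $O(T_\nu)$ steps proves (C.8) at time $t+1$. In particular, (H3) holds at stage $\nu+1$.

**The roles exchange.** For $t_\nu<t\le t_{\nu+1}$, we claim that

$$m_i(\bar\Theta_t)-B_\nu\gtrsim\sigma_\nu^{q-1}(S_t-S_{t_\nu})\gtrsim T_\nu^{\theta-1}(t-t_\nu).$$

If $u_i(\Theta_{t_\nu})\ge0$, this holds because $|\bar\Theta_t|$ increases. Otherwise $B_\nu=0$, and (H1) gives $u_i(\bar\Theta_t)\ge(S_t-S_{t_\nu})/2$. For large $\sigma$, the claim and (C.8) yield

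$$b_{i,t_{\nu+1}}=B_\nu+\lambda(t_{\nu+1}-t_\nu)\le\lambda t_{\nu+1}.$$

By (C.6) and (C.8),

$$m_{i'}(\Theta_{t_{\nu+1}})\le b_{i,t_{\nu+1}}-T_\nu^\epsilon+1.\tag{C.10}$$

Since $b_{i,t_{\nu+1}}\gtrsim T_\nu$, taking positive parts gives $B_{\nu+1}\le b_{i,t_{\nu+1}}-T_{\nu+1}^{\epsilon'}$. By (C.9), earlier times contribute larger values to the minimum defining $b_{i',t_{\nu+1}}$. Hence $b_{i',t_{\nu+1}}=B_{\nu+1}$, and (H2) holds at stage $\nu+1$.

Next, (C.6) gives $u_{i'}(\bar\Theta_{t_{\nu+1}-1})>0$. Since $c<1/4$, it follows from (C.8) that $u_{i'}(\Theta_{t_{\nu+1}})\ge-\eta_{t_{\nu+1}}/2$. Together with $B_{\nu+1}\le\lambda t_{\nu+1}$, this gives $u_{i'}(\Theta_{t_{\nu+1}})=O(\sigma_\nu T_\nu^{-\delta})$. The quantity $cu_i+u_{i'}$ is constant along the flight, so (C.4) and (C.8) imply

$$u_i(\Theta_{t_{\nu+1}})=u_{i'}(\Theta_{t_\nu})/c+O(\sigma_\nu T_\nu^{-\delta}).$$

Finally, $S_{t_{\nu+1}}\le(2+\zeta)\sigma_\nu+\sigma_{\nu+1}\le2\sigma_{\nu+1}$. This proves (H1) and completes the induction.

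**Limit points.** Suppose that $\xi$ survives every stage. Both coordinates $u_1,u_2$ remain bounded below while $|\Theta_t|\to\infty$, so every limit point of $V_t$ lies in the stated arc. By (C.4), $V_{t_\nu}$ approaches its two endpoints alternately. Since $V_{t+1}-V_t\to0$, every point of the arc is a limit point.

If $2L+a<3$, then $\epsilon>1$. In this case (C.10) gives $m(W_{t_{\nu+1}})\le O(T_\nu)-T_\nu^\epsilon\to-\infty$, and so $\mathcal L(W_{t_{\nu+1}})\to\infty$.

By (C.7), the surviving values of $\xi$ have measure at least $\eta_0/4$ for every sufficiently large $\sigma$. The initializations satisfying the conclusion form a Borel set, so Fubini's theorem gives positive measure in $\Theta_0$. The mirror map is a diffeomorphism away from zero, which gives positive measure in $W_0\in E$. □
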